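# One Motion per Node: A Short Proof of Completeness for 3D Molecular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

ComENet describes a 3D graph by one distance and three angles per edge. Its main theorem says that these numbers determine a connected graph up to rotation and translation. The published proof adds nodes one at a time and analyzes two systems of vector equations. We give a proof with no ordering of the nodes and no equations to solve. Equal local coordinates provide one rigid motion per neighborhood, and equal rotation angles force adjacent motions to coincide. The proof covers every connected graph on which the reference planes of ComENet exist. Where they do not, we show that filling in the undefined angles by a constant makes the statement false. We then give a different rule under which the same argument covers all connected graphs.

## 1 Introduction

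A molecule can be modeled as a graph whose nodes have positions in space. Invariant graph networks replace the positions by distances and angles, which do not change when the molecule is moved. Such a description is *complete* if it forgets nothing except this motion.

Wang, Liu, Lin, Liu and Ji [1] introduced ComENet, which attaches a tuple $(d,\theta,\phi,\tau)$ to each edge. The first three entries locate a neighbor in a local coordinate system, and the rotation angle $\tau$ measures the twist about the edge. Their Proposition 1 states that this description is complete for connected graphs. They prove it by rebuilding the graph node by node.

In this work, we compare two graphs with the same description instead of rebuilding one. Their neighborhoods are related by rigid motions, so it suffices to show that all these motions are equal. **Our contributions are as follows.** (i). We give a short, self-contained proof of the theorem, for graphs with any degrees, cycles and ties between distances. (ii). We state the conditions left implicit in [1], and show by examples that they cannot simply be dropped. (iii). We define the missing angles of degenerate graphs so that completeness holds for them too, at the same computational cost.

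**Relations with Prior Work.** The geometric ingredients are elementary and known. Sec. 2.2 of [1] explains informally that two adjacent neighborhoods can only twist about their common edge, although the formal proof there takes another route. That a twist shifts a dihedral angle by the same amount appears in [2, Appendix A] and [3, Proposition 1]. The same step joins two frameworks along an edge in [4, Theorem 23], which is the result closest to our Lemma 1. Assigning a motion to each patch is standard in registration [5]. What we add is that these facts alone prove the whole theorem. We know of no earlier proof of it other than that of [1], and we use no cited result in our proofs.

## 2 The Geometric Transformation

### 2.1 Notations & Definitions

**Notations.** A 3D graph $G=(V,A,P)$ has nodes $1,\dots,n$, node features $V$, an adjacency matrix $A$, and distinct positions $\mathbf p_1,\dots,\mathbf p_n\in\mathbb R^3$. As in a molecule, edges are undirected and there are no loops, so "strongly connected" in [1] means connected. We write $\mathcal N_i$ for the neighbors of $i$ and $\mathcal L_i=\{i\}\cup\mathcal N_i$ for its local structure. A node is *inner* if it has at least two neighbors.

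A *motion* is an element of $\mathrm{SE}(3)$, that is, a rotation followed by a translation. Throughout, $G'=(V,A,Q)$ is a second 3D graph with positions $\mathbf q_i$. A motion $R$ *matches* a set of nodes if $R\mathbf p_u=\mathbf q_u$ for every $u$ in the set.

**Definition 1 (Completeness [1]).** A transformation $\mathcal T$ is complete at $G$ if, for every $G'$,
$$\mathcal T(G)=\mathcal T(G')\iff\text{some motion matches all nodes.}$$

Let $\mathbf x\ne\mathbf y$, and let $\mathbf a,\mathbf b$ lie off the line through them. The *dihedral angle* $\operatorname{dih}(\mathbf a,\mathbf x,\mathbf y,\mathbf b)\in\mathbb R/2\pi\mathbb Z$ is the angle of the right-handed rotation about the axis $\mathbf x\to\mathbf y$ that takes the half-plane containing $\mathbf a$ to the half-plane containing $\mathbf b$. Motions preserve it.

### 2.2 Local Coordinates and Rotation Angles

Let $f_i$ and $s_i$ be the nearest and second nearest neighbors of $i$, and let $f_{i\backslash j}$ be its nearest neighbor other than $j$. Ties always go to the smaller index. The transformation of [1] is $\mathcal T(G)=[(d_{ij},\theta_{ij},\phi_{ij},\tau_{ij})]_{i=1,\dots,n;\ j\in\mathcal N_i}$, where
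$$
\begin{aligned}
d_{ij}&=\|\mathbf p_j-\mathbf p_i\|, &
\phi_{ij}&=\operatorname{dih}(\mathbf p_{s_i},\mathbf p_i,\mathbf p_{f_i},\mathbf p_j),\\
\theta_{ij}&=\angle(\mathbf p_{f_i},\mathbf p_i,\mathbf p_j),\qquad &
\tau_{ij}&=\operatorname{dih}(\mathbf p_{f_{i\backslash j}},\mathbf p_i,\mathbf p_j,\mathbf p_{f_{j\backslash i}}).
\end{aligned}\tag{1}
$$
An entry that is undefined, because a node is missing or lies on the axis, is recorded as $0$.

The *local frame* of an inner node $i$ is the right-handed orthonormal frame with origin $\mathbf p_i$ that has $\mathbf p_{f_i}$ on its positive $z$-axis and $\mathbf p_{s_i}$ in the half-plane $y=0$, $x>0$. By definition, $(d_{ij},\theta_{ij},\phi_{ij})$ are the spherical coordinates of $\mathbf p_j$ in this frame.

### 2.3 Domain of the Transformation

The construction presupposes that its reference planes exist. We call $G$ *regular* if

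- every inner node has a local frame, meaning that $i,f_i,s_i$ are not collinear, and
- every edge $ij$ between inner nodes has a rotation angle, meaning that $f_{i\backslash j}$ and $f_{j\backslash i}$ lie off the line of the edge.

This holds, for instance, whenever no three nodes are collinear. The condition is implicit in [1], whose Algorithm 1 measures angles between these planes and whose proof needs the projected reference vectors to be nonzero. Sec. 4 treats all other graphs.

The distances determine the reference nodes. Moreover, each triple above has the form $\{i,f_i,u\}$ with $u\in\mathcal N_i$, so it is collinear exactly when $\theta_{iu}\in\{0,\pi\}$. Hence, if $G$ is regular and $\mathcal T(G)=\mathcal T(G')$, then $G'$ is regular and has the same reference nodes.

## 3 The Proof and Its Merits

### 3.1 Geometric Completeness

**Proposition 1.** *The transformation $\mathcal T$ is complete at every connected regular 3D graph.*

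*Proof.* A motion preserves distances, hence reference nodes, hence all entries of (1). Conversely, let $\mathcal T(G)=\mathcal T(G')$. For $n\le2$ the distances suffice, so let $n\ge3$.

For each inner node $i$, let $R_i$ be the motion taking its local frame in $G$ to its local frame in $G'$. Its neighbors have the same spherical coordinates in both frames, so $R_i$ matches $\mathcal L_i$. The following lemma compares these motions.

> **Lemma 1.** *Let $R$ match $\{a,i,j\}$ and let $S$ match $\{i,j,b\}$. If the dihedral angle of $(a,i,j,b)$ is defined and has the same value in $G$ and $G'$, then $R=S$.*
>
> Indeed, $R^{-1}S$ fixes $\mathbf p_i$ and $\mathbf p_j$, so it is a rotation by some angle $\alpha$ about the axis $\mathbf p_i\to\mathbf p_j$. Applying $R^{-1}$ to all four points gives
> $$\operatorname{dih}(\mathbf q_a,\mathbf q_i,\mathbf q_j,\mathbf q_b)=\operatorname{dih}(\mathbf p_a,\mathbf p_i,\mathbf p_j,R^{-1}S\mathbf p_b)=\operatorname{dih}(\mathbf p_a,\mathbf p_i,\mathbf p_j,\mathbf p_b)+\alpha .$$
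> Thus $\alpha=0$ modulo $2\pi$, and $R=S$.

For adjacent inner nodes $i,j$, take $a=f_{i\backslash j}$ and $b=f_{j\backslash i}$. The dihedral angle is then $\tau_{ij}$, so $R_i=R_j$. A shortest path between inner nodes contains only inner nodes, so all $R_i$ equal one motion $R$. Since $n\geq3$, every node is inner or adjacent to an inner node. Therefore $R$ matches all nodes. ∎

Intuitively, $(d,\theta,\phi)$ makes each local structure a rigid body, each edge is a hinge between two bodies, and $\tau$ locks the hinge.

### 3.2 Simplicity

**Simplicity via Comparing Motions.** The proof in [1] is an induction on $n$. Its step has two cases, according to how many neighbors of the attaching node have been placed. Each case sets up four equations in inner products, projections and cross products, subtracts two supposed solutions, and reaches a contradiction. In our proof, the one identity in Lemma 1 replaces both computations, and the cases disappear.

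**Simplicity via No Node Ordering.** The equations in [1] treat the reference nodes of the attaching node as already placed. These nodes are selected in the whole graph, so the new node may itself be $f_i$ or $s_i$, and this requires a further argument. The issue does not arise here, because a local structure is matched all at once.

The proof also shows how little is needed. The angles $\tau$ only have to exist and agree on a spanning tree of the inner nodes. Nearness plays no role beyond selecting the same reference nodes in both graphs. Any other rule that selects the same non-collinear references from the neighbors works too, as was suggested in [1, Sec. 2.2].

## 4 Degenerate Graphs

Without regularity, $\mathcal T$ can miss a twist about a straight chain of nodes (Appendix A.2). We now fill in the undefined entries so that it misses nothing. The idea of measuring a torsion across a linear segment is familiar from internal coordinates in chemistry.

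Call $i$ *straight* if $\mathcal L_i$ is collinear, and *bent* otherwise. If no node is bent, put $\mathcal T^*=\mathcal T$. Otherwise, let $h(i)$ be the bent node closest to $i$ in graph distance, so that $h(i)=i$ when $i$ is bent. Define $\mathcal T^*$ by (1) with two changes:

- for bent $i$, let $s_i$ be the nearest neighbor of $i$ off the line $\mathbf p_i\mathbf p_{f_i}$;
- for every edge $ij$, let $f_{i\backslash j}$ be the nearest neighbor of $h(i)$ off the line $\mathbf p_i\mathbf p_j$.

Appendix A.1 shows that these nodes exist and can be found in time linear in the number of edges. If an entry of (1) was already defined, its reference nodes were already off the axis, and they are selected again. Thus $\mathcal T^*$ changes only entries that [1] leaves undefined.

**Proposition 2.** *The transformation $\mathcal T^*$ is complete at every connected 3D graph.*

*Proof.* Motions preserve distances and collinearity, so they preserve $\mathcal T^*$. Conversely, let $\mathcal T^*(G)=\mathcal T^*(G')$, where we may assume $n\geq2$. We use the following lemma, proved in Appendix A.1.

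> **Lemma 2.** *The graphs $G$ and $G'$ have the same bent nodes. If there are none, one motion matches all nodes. Otherwise, for each $i$, some motion $R_i$ matches $\mathcal L_i\cup\mathcal L_{h(i)}$.*

Suppose there is a bent node, and let $ij$ be an edge. The motion $R_i$ matches $i$, $j$, $h(i)$ and all candidates for $f_{i\backslash j}$. So the same node $f_{i\backslash j}$ is selected in both graphs, and $R_i$ matches it. The same holds with $i$ and $j$ exchanged, and Lemma 1 gives $R_i=R_j$. By connectedness all $R_i$ coincide, and this motion matches all nodes. ∎

## 5 Related Work

One line of work proves completeness by *adding nodes*. This is the method of [1], and it recurs for crystal graphs in [6]. ProNet [7] relies on the theorem of [1] for its representation of proteins. Dix [8] gives a general theory of internal coordinates that extends the Z-matrices of chemistry.

A second line records *transitions between local frames*, for meshes [9], molecules [10] and protein motifs [11]. Du et al. [10] relate $\tau$ to the transition matrix between adjacent frames. One could prove Proposition 1 by first recovering that matrix from the angles at both ends of an edge. Our proof avoids this calculation, since it only needs to know that two motions agree.

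The failure of dihedral angles at collinear nodes is also noted in [2].

## 6 Conclusions, Limitations, and Outlook

The completeness theorem of ComENet follows from one motion per node and one identity per edge, and the same identity handles degenerate graphs. As in [1], the results concern the table of features indexed by edges. They do not say that a network which aggregates these features separates all structures. In addition, the features can jump when a reference node changes. Away from such changes, a quantitative form of Lemma 1 might give stability bounds.

## A Appendix

Nothing in this appendix is used for Proposition 1.

### A.1 Reference Nodes and Proof of Lemma 2

Let $G$ be connected with $n\ge2$. For straight $i$, let $\ell_i$ be the line containing $\mathcal L_i$ in $G$. Adjacent straight nodes have the same line, because their local structures share two points.

**Existence.** Suppose there is a bent node. The new $s_i$ exists by the definition of a bent node. On a shortest path from a straight node $i$ to $h(i)$, all nodes but the last are straight, so $\mathbf p_{h(i)}\in\ell_i$. Hence, for every node $i$, the point $\mathbf p_{h(i)}$ lies on the line of each edge $ij$. Being bent, $h(i)$ has a neighbor off that line.

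**Cost.** One breadth-first search from all bent nodes finds $h$, and two scans of each neighborhood find $f_i$ and the new $s_i$. The new $f_{i\backslash j}$ is $f_{h(i)}$ if that node is off the line of the edge, and is the new $s_{h(i)}$ otherwise. Each edge therefore takes constant additional time.

*Proof of Lemma 2.* A node $i$ is straight exactly when all $\theta_{ij}$ lie in $\{0,\pi\}$. So the two graphs have the same bent nodes and the same $h$.

Each $\mathcal L_i$ is matched by some motion $M_i$. For bent $i$, take the motion between the local frames built from the new $s_i$. For straight $i$, the numbers $d_{ij}\cos\theta_{ij}$ are the coordinates of the neighbors along a directed line with origin at node $i$. Take any motion carrying this directed line and origin in $G$ to those in $G'$.

If $i$ is straight and $j\in\mathcal N_i$, then $M_i$ and $M_j$ agree at $\mathbf p_i$ and $\mathbf p_j$, and hence on all of $\ell_i$. If every node is straight, all the lines coincide and all $M_i$ agree there, so $M_1$ matches all nodes. Otherwise, following a shortest path from a straight node $i$ to $h(i)$ shows that $M_i$ and $M_{h(i)}$ agree on $\ell_i$. Thus $R_i=M_{h(i)}$ matches $\mathcal L_i\cup\mathcal L_{h(i)}$. For bent $i$, take $R_i=M_i$. ∎

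### A.2 Examples

In both examples, the nodes $r=1,2,\dots$ sit at $(0,0,r)$, and two further, non-adjacent nodes sit at $\mathbf p_u=(2,0,1)$ and $\mathbf p_v=(2,0,4)$. We obtain $G'$ by turning only $v$ about the $z$-axis to $(-2,0,4)$. This changes the distance from $u$ to $v$, so no motion matches all nodes.

Edge lengths and reference nodes are unchanged. If an entry of (1) does not involve both $u$ and $v$, its points undergo a common motion, so its value is unchanged. To show $\mathcal T(G)=\mathcal T(G')$, it therefore suffices to check that no entry involves both.

**Regularity cannot be dropped.** Take the path $u,1,2,3,v$. Each entry involves only nodes among four consecutive ones, so none involves both ends. The example survives if the value $0$ for undefined entries is replaced by any $\mathrm{SE}(3)$-invariant function of the points named in the entry.

**Edges must be undirected.** Take the strongly connected directed graph with out-neighborhoods
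$$
\begin{aligned}
\mathcal N_1&=\{2,u\},&\mathcal N_2&=\{1,u\},&\mathcal N_u&=\{1,2,3\},\\
\mathcal N_4&=\{3,v\},&\mathcal N_3&=\{4,v\},&\mathcal N_v&=\{2,3,4\}.
\end{aligned}
$$
Here $f_{3\backslash u}=4$ and $f_{2\backslash v}=1$. So the entries with $i\in\{1,2,u\}$ avoid $v$, and those with $i\in\{3,4,v\}$ avoid $u$. Every reference triple consists of $u$ or $v$ and two distinct nodes on the axis. Hence all reference planes exist, and completeness still fails.
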